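# Tree-Edit Transformation Scores: Tight Bounds in Size, Depth and Number of Leaves

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the tree-edit model of Dalvi, Bohannon and Sha, two ordered trees $S,T$ are scored by a dynamic program that sums over all edit mappings. It takes $O(|S||T|\,d(S)\,d(T))$ operations, where $d$ is the smaller of the depth $D$ and the number of leaves $L$. We show that, when the weight of an insertion depends only on the inserted node, the same score can be computed with

$$O\big(|S||T|+L(S)L(T)\,\mu^{\omega-2+\varepsilon}\big),\qquad \mu=\min\{D(S)D(T),\,L(S),\,L(T)\},$$

arithmetic operations. Here $\omega$ is the matrix multiplication exponent and $\varepsilon>0$ is any constant. For arithmetic circuits and unrestricted alphabets, this is optimal up to a factor $O(\mu^{\varepsilon})$ for every combination of sizes, depths and numbers of leaves.

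When insertion weights also depend on the surrounding forest, we reduce the factor $d(S)$ in the original bound to $d(S)^{\omega-2+\varepsilon}$. Finally, the score is not always the output probability of the random process that motivates it. We prove that computing that probability exactly is NP-hard, even at depth three.

## 1. INTRODUCTION

A wrapper extracts data from a web page by following a path in its HTML tree, and it can fail when the tree changes. To choose wrappers that last, Dalvi, Bohannon and Sha [7] model a change from $S$ to $T$ by random deletions, insertions and relabelings, and fit the model to archived snapshots. The fitting repeatedly runs a dynamic program that adds up the weights of the ways of editing $S$ into $T$. We call its output the *transformation score*. Their main algorithmic result [7, Theorem 2] bounds its cost by

$$O(|S||T|\,d(S)\,d(T)),\qquad d=\min\{D,L\}.$$

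**The Dependence on Shape** This bound ranges from quadratic to quartic. For minimum-cost edit distance, the worst case has been lowered to cubic [8] and then to the cost of a min-plus matrix product [13]. Those bounds depend only on the sizes of the trees, whereas documents are usually shallow. We determine how the cost of the score depends on size, depth and number of leaves together.

**Contributions** We prove four results.

1. For insertion weights that depend only on the inserted node, the score can be computed with $O(|S||T|+L(S)L(T)\mu^{\omega-2+\varepsilon})$ arithmetic operations (Theorem 1). We always have $\mu\le d(S)d(T)$, so the old overhead is at worst raised to the power $\omega-2+\varepsilon$.
2. For insertion weights that depend on the surrounding forest, $O(|S||T|\,d(T)\,d(S)^{\omega-2+\varepsilon})$ operations suffice (Theorem 2).
3. The first bound, with $\varepsilon=0$, is a worst-case lower bound for arithmetic circuits over unrestricted alphabets, at all values of the six parameters (Theorem 3). It needs no hardness hypothesis.
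4. The dynamic program of [7] does not in general return the output probability of the transducer defined there. Computing that probability exactly is NP-hard (Theorem 4). This is why the first three results are stated for the score.

For two $n$-node trees, Theorems 1 and 3 give the following exponents of $n$.

| Both trees have | Bound of [7] | Exact exponent |
|---|---|---|
| depth at most $n^\gamma$, $0<\gamma\le 1/2$ | $2+2\gamma$ | $2+2\gamma(\omega-2)$ |
| at most $n^\lambda$ leaves, $0<\lambda\le1$ | $2+2\lambda$ | $\max\{2,\omega\lambda\}$ |

Depth $\sqrt n$ is therefore already as hard as unrestricted depth. On the other hand, since $\omega<2.372$ [1], $O(n^2)$ operations suffice whenever just one of the trees has at most $n^{0.72}$ leaves. A recent preprint [14] gives $\omega\le 9/4$, which would make the power of $\mu$ at most $1/4+\varepsilon$. Our proofs do not depend on the value of $\omega$.

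**Outline** Section 2 defines the model and Section 3 gives the algorithms. Sections 4 and 5 prove the lower bound and the hardness result. Section 6 discusses related work and Section 7 concludes.

## 2. CHANGE MODEL

Trees are rooted and ordered, and depth counts the nodes on a longest root-to-leaf path. We write $[u]$ for the subtree at $u$, $\lfloor u\rfloor$ for the forest $[u]-u$, and $u'<u$ when $u'$ is a proper descendant of $u$. Pairs of nodes are compared coordinatewise.

**The Transducer** The process of [7] either deletes or relabels each node. The children of a deleted node take its place. An insertion loop then runs on the list of trees below each surviving node, and on the top-level list.

In each round the loop stops with probability $p_{stop}$. Otherwise it draws a label from $p_{ins}$, draws a run of consecutive trees uniformly, and places a new node above that run. The run may be empty and sit in any gap [7, Example 1], so a list of $k$ trees has $(k+1)(k+2)/2$ runs. Let $\mathbf P_\theta(T\mid S)$ be the probability that $S$ becomes $T$.

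**The Score** Let $u,v$ be the rightmost roots of forests $F,G$. The recurrences of [7] are

$$\mathsf{DP}_1(F,G)=\mathsf{DP}_2(F,G)+p\cdot\mathsf{DP}_1(F,G-v),\tag{1}$$

$$\mathsf{DP}_2(F,G)=p_{sub}(u,v)\,\mathsf{DP}_1(F-[u],G-[v])\,\mathsf{DP}_1(\lfloor u\rfloor,\lfloor v\rfloor)+p_{del}(u)\,\mathsf{DP}_2(F-u,G).\tag{2}$$

The base cases are $\mathsf{DP}_1(F,\emptyset)=p_{stop}\prod_{u\in F}p_{del}(u)$ and $\mathsf{DP}_2(\emptyset,G)=0$. The score is $\mathsf{DP}_1(S,T)$.

The worked example in [7] takes $p=p_{ins}(v)$. The accompanying text defines $p$ as the probability of the insertion that turns $G-v$ into $G$, which depends on the number of trees in $G-v$. We cover both readings:

- In the *node-dependent* case, $p=\iota(v)$ for arbitrary given weights $\iota$.
- In the *forest-dependent* case, $p=p(G)$ is an arbitrary given function of $G$.

Put $\delta(u)=p_{del}(u)$ and $w(u,v)=p_{stop}\,p_{sub}(u,v)$. For a set $X$ of nodes, $\delta(X)$ and $\iota(X)$ denote products over $X$. A *mapping* [17] is a one-to-one set of node pairs that preserves ancestry and left-to-right order. Define

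$$Z(F,G)=\sum_{M}\ \delta(\text{unmatched nodes of }F)\ \iota(\text{unmatched nodes of }G)\prod_{(u,v)\in M}w(u,v),$$

where $M$ ranges over the mappings between $F$ and $G$.

In the node-dependent case, $\mathsf{DP}_1=p_{stop}Z$, because each mapping selects exactly one branch of the recursion. If $v$ is unmatched, it is inserted. If $v$ is matched and $u$ is not, then $u$ is deleted. If both are matched, they are matched to each other, since both are last in postorder. A branch with $k$ substitutions collects $k+1$ factors $p_{stop}$.

Let $z(u,v)=\mathsf{DP}_1(\lfloor u\rfloor,\lfloor v\rfloor)/p_{stop}$ and $g(u,v)=w(u,v)z(u,v)$. Adding a new root to each tree changes the parameters by at most a factor of two, so it suffices to compute all values of $z$. In the node-dependent case, grouping mappings by their topmost pairs gives

$$z(u,v)=\sum\ \delta\Big(\lfloor u\rfloor\setminus\bigcup_i[u_i]\Big)\ \iota\Big(\lfloor v\rfloor\setminus\bigcup_i[v_i]\Big)\prod_{i}g(u_i,v_i).\tag{3}$$

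The sum is over all $k\ge0$ and all left-to-right sequences of pairwise unrelated nodes $u_1,\dots,u_k<u$ and $v_1,\dots,v_k<v$.

We count exact arithmetic operations at unit cost. Fix $\tau>\omega$, so that $\tau>2$ and $k\times k$ matrices can be multiplied with $O(k^\tau)$ operations.

## 3. COMPUTING TRANSFORMATION SCORES

### 3.1 Reduction to Path Sums

We first solve the following *query problem*. The trees $S,T$ have $n,m$ nodes, each with at most two children, and some nodes are *marked*. The values $z$ are defined by (3) from arbitrary numbers $g(u,v)$.

A pair of marked nodes is a *query*. For every other pair, $g$ is given in advance. We must report $z(q)$ for each query $q$, and only then is $g(q)$ revealed. A query may be reported only after all queries below it.

Write each tree as a string of parentheses, with node $u$ at positions $\ell(u)<r(u)$. Set $\alpha(\ell(u))=\delta(u)$ and $\alpha(r(u))=1$ on $S$. Define $\beta$ from $\iota$ in the same way on $T$.

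For each *cell* $(x,y)\in\{1,\dots,2n\}\times\{1,\dots,2m\}$, create vertices $E(x,y)$ and $N(x,y)$, whose *home* is that cell. Add the following edges whenever both ends exist.

| Edge | Weight |
|---|---|
| $E(x-1,y)\to E(x,y)$ | $\alpha(x)$ |
| $E(x-1,y)\to N(x,y)$ | $1$ |
| $N(x,y-1)\to N(x,y)$ | $\beta(y)$ |
| $N(\ell(u),\ell(v)-1)\to E(r(u),r(v))$, the *jump* of $(u,v)$ | $g(u,v)$ |

The graph is acyclic, and coordinates never decrease along an edge. The weight of a path is the product of its edge weights. The pair $q=(u,v)$ has *source* $\sigma(q)=E(\ell(u),\ell(v))$ and *sink* $t(q)=N(r(u),r(v)-1)$. It *owns* the four cells $\{\ell(u),r(u)\}\times\{\ell(v),r(v)\}$ and all edges whose head has its home there.

**LEMMA 3.1.** *The total weight of the paths from $\sigma(q)$ to $t(q)$ is $z(q)$. These paths use only edges owned by pairs $q'\le q$, and use the jump of $(u',v')$ only if $u'<u$ and $v'<v$.*

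PROOF. The jumps on such a path satisfy $\ell(u)<\ell(u_1)$, $r(u_i)<\ell(u_{i+1})$ and $r(u_k)<r(u)$, and likewise in $T$. So they form a sequence as in (3).

Conversely, each such sequence determines one path. Before, between and after the jumps, the path must move along $E$-vertices, turn once, and move along $N$-vertices. It collects $\alpha$ and $\beta$ at exactly the positions of $\lfloor u\rfloor\setminus\bigcup[u_i]$ and $\lfloor v\rfloor\setminus\bigcup[v_i]$. All its vertices have homes in $[\ell(u),r(u)]\times[\ell(v),r(v)]$. □

For an edge set $\mathcal E$ and a vertex set $X$, the *summary* $\mathcal E[X]$ is the $X\times X$ matrix of total weights of paths in $\mathcal E$, including empty paths. Adding to $X$ vertices that $\mathcal E$ does not touch just pads the summary with an identity matrix.

**LEMMA 3.2.** *Let $\mathcal E_1,\dots,\mathcal E_k$ be a constant number of disjoint edge sets, and let $X$ contain every vertex touched by two of them. The summary of their union on $X$ can be computed from the $\mathcal E_i[X]$ with $O(|X|^\tau)$ operations.*

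PROOF. A path between vertices of $X$ splits uniquely into maximal segments that each lie in one $\mathcal E_i$. The ends of these segments lie in $X$.

Form an acyclic graph on $X\times\{0,\dots,k\}$. For $e$ before $e'$ in topological order, $i\ge1$ and $j\ne i$, join $(e,j)$ to $(e',i)$ with weight $\mathcal E_i[X](e,e')$. The desired entry is the total weight of the paths from $(e,0)$ to the copies of $e'$. All path sums of a strictly triangular matrix $A$ are obtained in $O(|X|^\tau)$ operations by recursing on

$$A^*=\begin{pmatrix}A_{11}^*&A_{11}^*A_{12}A_{22}^*\\0&A_{22}^*\end{pmatrix}.\qquad\square$$

### 3.2 Pieces and Blocks

A *piece* is a single node, a subtree $[u]$, or a set $[u]\setminus[u']$ with $u'<u$. It is connected, and its positions form at most two intervals.

**LEMMA 3.3.** *A piece with $h\ge2$ nodes splits into at most seven pieces of size at most $h/2$. Repeatedly splitting all pieces larger than $k$ yields $O(1+h/k)$ pieces.*

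PROOF. For $[u]$, take the lowest node $c$ with $|[c]|>h/2$. Use $[u]\setminus[c]$, $\{c\}$ and the child subtrees of $c$.

For $[u]\setminus[u']$, take the lowest proper ancestor $c$ of $u'$ with $|[c]\setminus[u']|>h/2$. Let $c'$ be its child towards $u'$. Use $[u]\setminus[c]$, $\{c\}$, $[c']\setminus[u']$, and the other child subtree of $c$. Split that subtree by the first rule if it has several nodes. Empty sets are dropped.

Among the pieces that get split, those with size in $(2^jk,2^{j+1}k]$ are disjoint. Hence there are at most $\sum_{j\ge0}h/(2^jk)=2h/k$ splits. □

We call the result the partition at *scale* $k$. Each of its pieces consists of at most seven pieces at scale $k/2$. Listing pieces by the postorder of their top nodes never puts a node in a later piece than one of its ancestors.

For pieces $P$ of $S$ and $Q$ of $T$, the *block* $B=P\times Q$ comprises the cells and edges owned by its pairs. Say that $E(x,y)$ *borders* the cells $(x,y)$ and $(x+1,y)$, and that $N(x,y)$ borders $(x,y)$ and $(x,y+1)$, where these exist. Every edge touching a vertex is owned by the owner of a cell that the vertex borders.

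A *port* of $B$ is a vertex that borders one cell inside $B$ and one outside. Only the ports, denoted $\partial B$, can be touched by edges both inside and outside $B$. There are at most $8|Q|$ ports of type $E$, and none if $P=S$. There are at most $8|P|$ ports of type $N$, and none if $Q=T$.

**LEMMA 3.4.** *(a) The query problem can be solved with $O(nm\min\{n,m\}^{\tau-2})$ operations.*

*(b) Let $B=P\times Q$ with $|P|,|Q|\le s$. Let $\mathcal E$ be a set of edges of $B$ with known weights, and let $Y$ be a set of $O(s)$ vertices bordering its cells. Then $\mathcal E[\partial B\cup Y]$ can be computed with $O(s^\tau\log 2s)$ operations.*

PROOF. (a) Recurse over blocks at scales that are decreasing powers of two, starting from $S\times T$, which has no ports. A call on $B$ receives $\mathcal H[\partial B]$, where $\mathcal H$ is the set of edges owned by the pairs handled so far. It handles the pairs of $B$ and returns the summary of the edges of $B$ on $\partial B$.

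Let $B_1,B_2,\dots$ be the at most 49 blocks within $B$ at the next scale, in lexicographic order. With this order, every pair is handled after all pairs below it. Put $X=\bigcup_i\partial B_i$. A vertex of $X$ touched by $\mathcal H$ lies in $\partial B$, and one touched by the edges of $B_i$ lies in $\partial B_i$. So all the summaries extend to $X$ by padding.

Apply Lemma 3.2 to $\mathcal H,B_1,\dots,B_{i-1}$ to obtain the input of the call on $B_i$. Apply it to all the $B_i$ to obtain the output.

If $B$ is a single pair $q$, let $X$ be the $O(1)$ vertices bordering its cells. These include $\sigma(q)$ and $t(q)$. By Lemma 3.1, merging $\mathcal H$ with the non-jump edges of $q$ gives $z(q)$. Report it if $q$ is a query. Now $g(q)$ is known, and the output takes constant time.

For the cost, suppose $n\ge m$, the other case being symmetric. A scale $k$ with $m\le k\le 2n$ has $O(n/k)$ blocks with $O(m)$ ports each. A scale $k<m$ has $O(nm/k^2)$ blocks with $O(k)$ ports each. Since $\tau>2$, both geometric sums are $O(nm^{\tau-1})$.

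(b) Run the same recursion inside $B$, without $\mathcal H$ and using only the edges of $\mathcal E$. Each sub-block also keeps the vertices of $Y$ that border its cells. The ports contribute $\sum_k O((s/k)^2k^\tau)=O(s^\tau)$. At each of the $O(\log 2s)$ scales, a vertex of $Y$ is kept by at most two sub-blocks, so $Y$ adds $O(s^\tau)$ per scale. □

### 3.3 Shallow Trees

In shallow trees, few sources matter at any given cell. We choose blocks whose side equals that number of sources, and move all of them across a block with a constant number of square matrix products. The obstacle is that the weights of some jumps in the block are still unknown. We leave those jumps out of the summary and apply them separately.

**LEMMA 3.5.** *Suppose every root-to-leaf path has at most $a\ge1$ marked nodes in $S$ and at most $b\ge1$ in $T$. Let $s=\min\{ab,n,m\}$. The query problem can be solved with $O(nm\,s^{\tau-2}\log 2s)$ operations.*

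PROOF. By Lemma 3.4(a) we may assume $s=ab<\min\{n,m\}$. Partition both trees at scale $s$, giving $O(nm/s^2)$ blocks.

Call $u$ *low* if $[u]$ lies within its piece, and *high* otherwise. The high nodes of a piece lie on one downward path from its top. A high node has one position in each of the two intervals of its piece.

**Step 1: low nodes.** For each maximal subtree $U$ of low nodes in $S$, apply Lemma 3.4(a) to $U$ and $T$. Since $|U|\le s$, this costs $O(m|U|s^{\tau-2})$. Then do the same for $S$ and each maximal low subtree of $T$, treating answered queries as given. The total cost is $O(nms^{\tau-2})$.

The remaining queries pair two high nodes. Call them *open*. Each block has at most $ab=s$ open queries.

**Step 2: block summaries.** The *terminals* of a block $B$ are its ports, together with the source, the sink and the jump endpoints of each of its open queries. There are $O(s)$ terminals. Let $M_B$ be the summary, on the terminals, of all edges of $B$ except the jumps of open queries. By Lemma 3.4(b), all the $M_B$ together cost $O(nms^{\tau-2}\log2s)$.

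**Step 3: the sweep.** The intervals of the pieces divide each block into at most four *rectangles* $I\times J$. We visit all rectangles in lexicographic order. An open query $(u,v)$ is *active* at $I\times J$ if $I$ meets $[\ell(u),r(u)]$ and $J$ meets $[\ell(v),r(v)]$.

At most $s$ queries are active at a rectangle. To see this, let $I$ belong to the piece $P$. Then $u$ is either a high node of $P$, or lies outside $P$ and encloses $I$. In the second case $u$ is an ancestor of the top of $P$. All these nodes lie on one root-to-leaf path, so there are at most $a$ choices for $u$. Likewise there are at most $b$ choices for $v$.

Let $W(q,\xi)$ be the total weight of the paths from $\sigma(q)$ to $\xi$ in the whole graph. At a rectangle $R$ of block $B$, we compute $W(q,\xi)$ for every active $q$ and every terminal $\xi$ of $B$ with home in $R$.

Split a path to $\xi$ at the start of its longest suffix that uses only edges counted in $M_B$. Exactly one of three cases holds: the suffix is the whole path and starts at a vertex with home in $B$; it starts at a port with home outside $B$; or it follows an open jump of $B$. Therefore

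$$\begin{aligned}W(q,\xi)={}&\mathbf 1[q\in B]\,M_B(\sigma(q),\xi)+\sum_e W(q,e)\,M_B(e,\xi)\\&+\sum_{q'}W(q,\mathrm{tail}(q'))\,g(q')\,M_B(\mathrm{head}(q'),\xi).\end{aligned}\tag{4}$$

Here $e$ ranges over the ports of $B$ with home outside $B$, and $q'$ over the open queries of $B$ whose jumps exist.

We check that the values $W$ on the right are available. A term is zero unless the coordinates increase weakly from $\sigma(q)$, through its intermediate vertices, to $\xi$. Suppose they do.

- The home of $e$ is outside $B$, so it lies in an earlier rectangle.
- The same holds for $\mathrm{tail}(q')$, because the two positions of a high node lie in different intervals.
- That earlier rectangle lies coordinatewise between the rectangle of $\sigma(q)$ and $R$, so $q$ was active there.
- Each of these vertices is a terminal of its home block, since it is either a terminal of $B$ with home in $B$ or a port of its home block.

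So any value $W$ that has not been computed may be replaced by zero.

It remains to supply the $g(q')$. The heads of all open jumps of $B$ have homes in the last rectangle of $B$, so the final sum in (4) vanishes at its other rectangles. On reaching the last rectangle, we first answer the open queries $q=(u,v)$ of $B$, in lexicographic order of $(r(u),r(v))$.

We have $z(q)=W(q,t(q))$. If the home of $t(q)$ lies in an earlier rectangle, this value is already stored. Otherwise we evaluate this single entry by (4), with $O(s)$ operations. By Lemma 3.1, it involves $g(q')$ only for queries strictly below $q$, which have been answered. The reporting order is legal, because $(u',v')\le(u,v)$ implies $r(u')\le r(u)$ and $r(v')\le r(v)$.

Once these $O(s^2)$ operations are done, evaluating (4) for all $q$ and $\xi$ takes a constant number of products of $O(s)\times O(s)$ matrices. The sweep thus costs $O((nm/s^2)\,s^\tau)$. □

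### 3.4 Trees with Few Leaves

Next we show that nodes with a single child contribute only $O(|S||T|)$ operations.

A *chain* is a maximal downward path in which every node except the bottom one has exactly one child. To form the *skeleton* of $S$, contract each chain $P$ to a marked node of weight $\delta(P)$. Then make the tree binary by grouping siblings under new unmarked nodes. These have weight 1, and $g=0$ for all pairs involving them, so they do not affect (3).

The skeleton has $2L(S)-1$ nodes, and at most $d(S)$ marked nodes on any root-to-leaf path. Treat $T$ in the same way.

Let $\delta^\uparrow(u)$ be the product of $\delta$ over the nodes strictly above $u$ in its chain, and define $\iota^\uparrow$ likewise. Give a pair of chains the jump weight

$$g(P,Q)=\sum_{u\in P,\ v\in Q}\delta^\uparrow(u)\,\iota^\uparrow(v)\,g(u,v).\tag{5}$$

Two nodes are unrelated exactly when their chains are distinct and unrelated. Group the terms of (3) by the chains containing the $u_i$ and $v_i$. This shows that the skeleton value $z(P,Q)$ equals the original $z$ at the bottom nodes of $P$ and $Q$.

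To recover the other values, define

$$f(u,v)=\sum_{v'<v}g(u,v')\,\iota(\lfloor v\rfloor\setminus[v']),\qquad f'(u,v)=\sum_{u'<u}g(u',v)\,\delta(\lfloor u\rfloor\setminus[u']).$$

Splitting the first sum by child gives

$$f(u,v)=\sum_{c\text{ child of }v}\iota(\lfloor v\rfloor\setminus[c])\,\big(g(u,c)+\iota(c)f(u,c)\big).\tag{6}$$

If $u$ has a single child $c$, then a sequence in (3) either avoids $c$ or consists of one pair $(c,v')$. Hence

$$z(u,v)=\delta(c)\,z(c,v)+f(c,v).\tag{7}$$

The symmetric identities hold for $f'$ and for nodes $v$ with a single child. The coefficients in (6) are obtained from prefix and suffix products with linearly many operations.

Now run Lemma 3.5 on the two skeletons. When $z(P,Q)$ is reported, go through $P\times Q$ bottom-up and compute $z,g,f,f'$ by these identities. Then reveal (5). Every value needed belongs to $P\times Q$ or to a query reported earlier.

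A pair $(u,v)$ costs $O(1+\deg u+\deg v)$ operations, for a total of $O(|S||T|)$. In Lemma 3.5 we have $s\le2\mu$. Taking $\tau<\omega+\varepsilon$ absorbs the logarithm, and we obtain:

**THEOREM 1.** *For node-dependent insertion weights and every fixed $\varepsilon>0$, the transformation score can be computed, without division, in*

$$O\big(|S||T|+L(S)L(T)\min\{D(S)D(T),L(S),L(T)\}^{\omega-2+\varepsilon}\big)$$

*arithmetic operations.*

Subtraction occurs only inside matrix products. With ordinary products ($\tau=3$), the algorithm therefore works over any commutative semiring, using $O(|S||T|+L(S)L(T)\,\mu\log2\mu)$ operations. Over $(\min,+)$ it computes weighted tree edit distance within that bound.

### 3.5 Forest-Dependent Insertions

**THEOREM 2.** *For forest-dependent insertion weights $p(G)$, each available at unit cost, and every fixed $\varepsilon>0$, the transformation score can be computed in $O(|S||T|\,d(T)\,d(S)^{\omega-2+\varepsilon})$ arithmetic operations.*

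PROOF. We compute the columns $z(\cdot,y)$ and $g(\cdot,y)$ for $y\in T$ in postorder.

If $y$ is a leaf, then $z(u,y)=\delta(\lfloor u\rfloor)$. If $y$ has a single child $c$, then (1) and (2) give $z(u,y)=f'(u,c)+p([c])\,z(u,c)$. In both cases the column costs $O(|S|)$ operations, using the analogue of (6) for $f'$.

Suppose $y$ has several children. Unroll (1) and (2) from $(\lfloor u\rfloor,\lfloor y\rfloor)$, leaving the factors $\mathsf{DP}_1(\lfloor u'\rfloor,\lfloor v'\rfloor)$ unexpanded. The second forest is always a postorder prefix of $\lfloor y\rfloor$. So $z(u,y)$ is given by (3) with $\iota(v)=p(G_v)$, where $G_v$ is the prefix ending at $v$. All jump weights in this sum are already known.

Apply Lemma 3.5 to the skeleton of $S$ and to $[y]$. Make $[y]$ binary as before, but do not contract it, and mark only $y$. For $v<y$, the jump weight of $(P,v)$ is $\sum_{u\in P}\delta^\uparrow(u)g(u,v)$. Jump weights involving $y$ are irrelevant and may be set to zero.

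Here $a=d(S)$ and $b=1$, so we obtain $z(u,y)$ for all chain bottoms $u$ with $O(|S|\,|[y]|\,d(S)^{\omega-2+\varepsilon})$ operations. Equations (6) and (7) give the rest of the column in $O(|S|\,|[y]|)$.

Each node of $T$ has at most $d(T)$ ancestors with several children, counting itself. So the sizes $|[y]|$ sum to at most $|T|\,d(T)$. □

## 4. A MATCHING LOWER BOUND

We consider circuits over $\mathbb R$ or $\mathbb C$ with arbitrary constants and binary gates $+,-,\times,\div$. A circuit may depend on the trees, and its inputs are the weights $w(u,v)$.

Treating these weights as independent amounts to allowing a large alphabet. Give every node its own label, and add a spare label to absorb the normalization of $p_{sub}$. The valid weights then fill an open set, so a circuit that is correct on them is correct identically. Fixed nonzero values of $\delta$ and $\iota$ only rescale the inputs and the output.

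We use three published facts; see also [4].

- A circuit of size $c$ for a polynomial yields a circuit of size $O(c)$ for all its first partial derivatives [2].
- A family of bilinear forms computed by a circuit of size $c$ has tensor rank at most $2c$ [4, Chapter 14].
- The direct sum of $N$ independent $s\times s$ matrix products has border rank at least $Ns^\omega$. This is Schönhage's asymptotic sum inequality [15].

**THEOREM 3.** *For any trees $S_0,T_0$ there are trees $S,T$, no larger than $S_0,T_0$ respectively in size, depth and number of leaves, such that every circuit computing $Z(S,T)$ with $\delta=\iota=1$ has size*

$$\Omega\big(|S_0||T_0|+L(S_0)L(T_0)\,\mu^{\omega-2}\big).$$

*Here $\mu=\min\{D(S_0)D(T_0),L(S_0),L(T_0)\}$, and the implied constant is absolute.*

PROOF. The polynomial $Z(S_0,T_0)$ depends on all $|S_0||T_0|$ inputs, which gives the first term. It suffices to find a pair of trees that gives the second. Fix positive integers $a,b,N_1,N_2$, and let $s=ab$ and $K=\{1,\dots,a\}\times\{1,\dots,b\}$.

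**The trees.** The internal nodes form a downward path $u_1,\dots,u_a$ in $S$ and a downward path $v_1,\dots,v_b$ in $T$. They have type 0. Leaves have types $1,\dots,7$.

A *$t$-triple* consists of three consecutive sibling leaves of types $t,t+1,t$, which share an index. Its third leaf has sign $-1$. Every node that is not the third leaf of a triple has sign $+1$.

The children of $u_i$ are, from left to right:

1. a leaf of type 1 with index $i$;
2. the node $u_{i+1}$, or the *middle part* of $S$ if $i=a$;
3. a 6-triple with index $(i,j)$ for each $j\le b$.

The middle part of $S$ has bands $I=1,\dots,N_1$, in order. Band $I$ contains a 2-triple with index $(I,k)$ for each $k\in K$, followed by a 4-triple with index $(I,k)$ for each $k\in K$.

The children of $v_j$ are, from left to right:

1. a 1-triple with index $(i,j)$ for each $i\le a$;
2. the node $v_{j+1}$, or the middle part of $T$ if $j=b$;
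3. a leaf of type 7 with index $j$.

The middle part of $T$ has bands $J=1,\dots,N_2$, in order. Band $J$ contains a 3-triple with index $(J,k)$ for each $k\in K$, followed by a 5-triple with index $(J,k)$ for each $k\in K$.

The depths are $a+1$ and $b+1$. The sizes are at most $11N_1s$ and $11N_2s$.

**The weights.** Let $A_{IJ},B_{IJ},C_{IJ}$ be $K\times K$ matrices of variables, and let $\lambda_0,\dots,\lambda_7$ be further variables. Nodes of different types have $w=0$. For two nodes of type $t$, the weight is $\lambda_t$ times their two signs times the value below.

| $t$ | Index in $S$ | Index in $T$ | Value |
|---|---|---|---|
| 0 | any | any | $1$ |
| 1 | $i$ | $(i',j)$ | $\mathbf 1[i=i']$ |
| 2 | $(I,k)$ | $k'$ | $\mathbf 1[k=k']$ |
| 3 | $(I,k)$ | $(J,k')$ | $A_{IJ}[k,k']$ |
| 4 | $(I,k)$ | $(J,k')$ | $B_{IJ}[k',k]$ |
| 5 | $(I,k)$ | $(J,k')$ | $C_{IJ}[k,k']$ |
| 6 | $k$ | $(J,k')$ | $\mathbf 1[k=k']$ |
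| 7 | $(i,j)$ | $j'$ | $\mathbf 1[j=j']$ |

Let $\Phi$ be the coefficient of $\lambda_0\cdots\lambda_7$ in $Z(S,T)$. Define $U[k,k']=\mathbf 1[k\le k']$, with $K$ ordered coordinatewise.

**Claim:**

$$\Phi=\sum_{I,J}\operatorname{tr}\big(\hat A_{IJ}B_{IJ}\hat C_{IJ}\big),\quad\text{where}\quad\hat A_{IJ}=U\sum_{I'\le I}A_{I'J},\quad \hat C_{IJ}=\sum_{J'\ge J}C_{IJ'}\,U^{\mathsf T}.$$

The coefficient sums over mappings with exactly one pair $m_t$ of each type. For $1\le t\le6$, the pair $m_t$ uses an outer leaf of a $t$-triple.

Suppose that, for some $t$, the pair $m_{t+1}$ does not use the middle leaf of that triple. Take the least such $t$, and move $m_t$ to the other outer leaf. The other two leaves of the triple were unmatched, so the result is still a mapping, and its weight is negated. This move is an involution, so all such mappings cancel.

In every remaining mapping, $m_t$ and $m_{t+1}$ share a $t$-triple for all $t$. Their left-to-right order is then forced.

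- By $S$, the pair $m_1$ is first, and $m_6$ follows $m_1,\dots,m_5$.
- By $T$, the pair $m_7$ is last, and $m_2$ precedes $m_3,\dots,m_7$.
- Since $m_2$ precedes $m_4$ and shares a triple with $m_3$, the pair $m_3$ precedes $m_4$.
- Since $m_6$ follows $m_4$ and shares a triple with $m_5$, the pair $m_5$ follows $m_4$.

So the order is $m_1,\dots,m_7$, and all signs are positive.

Each of $m_2,\dots,m_6$ uses a leaf of a middle part, so it lies below $m_0=(u_i,v_j)$. The pairs $m_1$ and $m_7$ also lie below $m_0$, because they share triples with $m_2$ and $m_6$.

The indicator values now force the six triples of a nonzero term to have indices

$$k_1,\quad (I',k_1),\quad (J,k_2),\quad (I,k_3),\quad (J',k_4),\quad k_4.$$

These indices and $(i,j)$ determine all eight pairs. The pairs form a mapping exactly when $I'\le I$, $J\le J'$, $k_1\ge(i,j)$ and $k_4\ge(i,j)$. Its weight is $A_{I'J}[k_1,k_2]\,B_{IJ}[k_2,k_3]\,C_{IJ'}[k_3,k_4]$. Summing proves the claim.

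The matrix $U$ is unitriangular in a suitable order, so $A\mapsto\hat A$ and $C\mapsto\hat C$ are invertible linear maps. Hence $\Phi$ is isomorphic to the tensor of $N_1N_2$ independent $s\times s$ matrix products. Its border rank is at least $N_1N_2s^\omega$.

**From circuits to rank.** Take a circuit of size $c$ for $Z(S,T)$, and a constant input $w_0$ at which no division by zero occurs. Such inputs are dense. Evaluate the circuit at $w_0+w$, with $w$ as above, modulo $\lambda_0^2,\dots,\lambda_7^2$.

Each value has $2^8$ coefficients, and each divisor has a nonzero scalar as its constant term. So every gate can be simulated with $O(1)$ division-free operations.

The coefficient $\Phi_{w_0}$ of $\lambda_0\cdots\lambda_7$ is trilinear in $A,B,C$. Differentiating with respect to $B$ and applying the first two facts shows that it has rank $O(c)$. As $w_0\to0$, the tensor $\Phi_{w_0}$ tends to $\Phi$. So $\Phi$ has border rank $O(c)$, and $c=\Omega(N_1N_2s^\omega)$.

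**The parameters.** Let

$$\nu=\min\{(D(S_0)-1)(D(T_0)-1),\ L(S_0)/11,\ L(T_0)/11\}.$$

If $\nu<1$, then $\mu\le10$ and the first term of the bound suffices. Otherwise $\nu\ge\mu/11$. Choose

$$a=\min\{D(S_0)-1,\lfloor\nu\rfloor\},\qquad b=\min\{D(T_0)-1,\lfloor\nu/a\rfloor\},$$

so that $\nu/2\le s\le\nu$. Set $N_1=\lfloor L(S_0)/(11s)\rfloor$ and $N_2=\lfloor L(T_0)/(11s)\rfloor$. The trees obey all the required limits, and $N_1N_2s^\omega=\Omega(L(S_0)L(T_0)\mu^{\omega-2})$. □

## 5. EVALUATING THE TRANSDUCER EXACTLY

The transducer can insert the same nodes in several orders, but (1) counts only one of them. Throughout this section the labels are $\mathtt x$ and $\mathtt y$, and $\theta$ is fixed: $p_{stop}=1/2$, $p_{ins}(\mathtt y)=1$, and no node is deleted or changes its label.

**EXAMPLE 1.** Let $S$ be a single $\mathtt x$, and let $T$ be an $\mathtt x$ with two $\mathtt y$-leaves. The two insertion orders have probability $1/48$ each, so $\mathbf P_\theta(T\mid S)=1/24$. With $p$ equal to the probability of the insertion concerned, the score is $1/48$.

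Unless P = NP, no polynomial-time algorithm can remove this discrepancy in general.

**THEOREM 4.** *For this fixed $\theta$, computing the rational number $\mathbf P_\theta(T\mid S)$ exactly is NP-hard under polynomial-time Turing reductions, even when $D(S)=2$ and $D(T)=3$.*

PROOF. Fix integers $h,e_1,\dots,e_q\ge0$. Let $T$ have an $\mathtt x$-root whose children are $h$ leaves labeled $\mathtt x$, followed by $q$ nodes labeled $\mathtt y$. The $i$th of these has $e_i+1$ children, all $\mathtt x$-leaves. Let $S$ be an $\mathtt x$-root with $H=h+q+\sum_ie_i$ children, all $\mathtt x$-leaves.

To produce $T$, the loop below the root must insert the $q$ nodes in some order, and every other loop must stop at once. Listing the insertions from last to first gives $\mathbf P_\theta(T\mid S)=2^{-H-2}V$, where

$$V=\sum_{\pi}\prod_{t=1}^q\frac1{(k_t+1)(k_t+2)},\qquad k_t=h+q+\sum_{i\le t}e_{\pi(i)},$$

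and $\pi$ ranges over the permutations of $\{1,\dots,q\}$.

We reduce from 3-PARTITION, which is NP-complete with unary input [10]. We are given integers $x_1,\dots,x_{3r}\in(B/4,B/2)$ with sum $rB$. The question is whether they split into $r$ groups of sum $B$.

Let $q=4r$, and let $a_1,\dots,a_q$ consist of the numbers $2x_i$ and $r$ copies of $-2B$. For a permutation $\pi$, put $s_t=\sum_{i\le t}a_{\pi(i)}$. Each $s_t$ is even, $s_q=0$, and $|s_t|\le R:=2rB$.

Every nonempty segment with sum zero contains a negative item. So at most $r$ of $s_1,\dots,s_q$ vanish, and some permutation attains $r$ exactly when the instance is solvable. Define

$$c=\sum_{\pi\text{ with }r\text{ zeros}}\ \prod_{t:\,s_t\ne0}\frac1{s_t(s_t+1)}.$$

Every factor is positive, so $c\ne0$ exactly when the instance is solvable.

Take a prime $\rho>R+1$, and set $h=\rho-1-q\ge0$. Put $e_i=a_i$ for positive items and $e_i=a_i+\rho^2$ for negative ones. Then $k_t+1\equiv\rho+s_t\pmod{\rho^2}$.

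If $s_t\ne0$, then $(k_t+1)(k_t+2)\equiv s_t(s_t+1)\not\equiv0\pmod\rho$. If $s_t=0$, this product is $\rho$ times an integer congruent to 1 modulo $\rho$. Hence $\rho^rV$ has denominator prime to $\rho$, and

$$\rho^rV\equiv c\pmod\rho.$$

The number $c\,((R+1)!)^{2q}$ is an integer between $0$ and $q!\,((R+1)!)^{2q}<2^N$, where $N$ is polynomial in the input length. If it is nonzero, it has fewer than $N$ prime factors. So evaluating $V$ for each of the first $N$ primes above $R+1$ decides whether $c=0$. These primes, and hence the trees, have polynomial size. □

## 6. RELATED WORK

The recurrences and the bound that we improve are those of Dalvi, Bohannon and Sha [7]. Their analysis uses the subforests of Zhang and Shasha [18]. Our sweep follows the same left-to-right order, but advances all relevant sources together. For minimum-cost edit distance, Klein [11] obtained $O(n^3\log n)$ time and Demaine et al. [8] obtained $O(n^3)$.

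The closest algorithmic work is by Nogler et al. [13]. They reduce weighted tree edit distance to min-plus products, using alignment graphs and a divide-and-conquer on border-to-border distances. Lemma 3.4(a) is a sum-product counterpart of their reduction, and we use it only as a subroutine. It also draws on nested dissection [12] and on standard tree clustering [9]. The dependence on depth comes from Lemma 3.5.

Chen [6] gave an edit distance algorithm for trees with few leaves. Its analysis was corrected in [16], and it is quartic in the worst case. Chen and Zhang [5] exploited long chains, an idea that we reuse in Section 3.4.

Bringmann et al. [3] encode minimum-weight triangles in the edit distance of two caterpillars of linear depth. We borrow from them the idea of encoding a triangle in a few matched pairs. Our construction passes $ab$ indices through trees of depths $a+1$ and $b+1$, and packs many independent products into one instance. These two features make it tight at every depth.

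## 7. CONCLUSION

For node-dependent weights over unrestricted alphabets, the worst-case arithmetic complexity of the transformation score is $|S||T|+L(S)L(T)\mu^{\omega-2}$, up to a factor $O(\mu^\varepsilon)$ for every $\varepsilon>0$.

Several questions remain. Our lower bound does not cover fixed alphabets, and we do not know whether Theorem 2 is tight. Our upper bounds count arithmetic operations and say nothing about bit complexity. Theorem 4 concerns exact evaluation, and leaves open whether the transducer's probability can be approximated efficiently.

## 8. REFERENCES

[1] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. In *SODA*, 2025.

[2] W. Baur and V. Strassen. The complexity of partial derivatives. *Theor. Comput. Sci.*, 22:317–330, 1983.

[3] K. Bringmann, P. Gawrychowski, S. Mozes, and O. Weimann. Tree edit distance cannot be computed in strongly subcubic time (unless APSP can). *ACM Trans. Algorithms*, 2020. arXiv:1703.08940.

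[4] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[5] S. Chen and K. Zhang. An improved algorithm for tree edit distance incorporating structural linearity. In *COCOON*, 2007.

[6] W. Chen. New algorithm for ordered tree-to-tree correction problem. *J. Algorithms*, 40(2):135–158, 2001.

[7] N. Dalvi, P. Bohannon, and F. Sha. Robust web extraction: An approach based on a probabilistic tree-edit model. In *SIGMOD*, 2009.

[8] E. D. Demaine, S. Mozes, B. Rossman, and O. Weimann. An optimal decomposition algorithm for tree edit distance. *ACM Trans. Algorithms*, 6(1), 2009.

[9] G. N. Frederickson. Data structures for on-line updating of minimum spanning trees, with applications. *SIAM J. Comput.*, 14(4):781–798, 1985.

[10] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[11] P. N. Klein. Computing the edit-distance between unrooted ordered trees. In *ESA*, 1998.

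[12] R. J. Lipton, D. J. Rose, and R. E. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.*, 16(2):346–358, 1979.

[13] J. Nogler, A. Polak, B. Saha, V. Vassilevska Williams, Y. Xu, and C. Ye. Faster weighted and unweighted tree edit distance and APSP equivalence. In *STOC*, 2025. arXiv:2411.06502.

[14] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[15] A. Schönhage. Partial and total matrix multiplication. *SIAM J. Comput.*, 10(3):434–455, 1981.

[16] S. Schwarz, M. Pawlik, and N. Augsten. A new perspective on the tree edit distance. In *SISAP*, 2017.

[17] K.-C. Tai. The tree-to-tree correction problem. *J. ACM*, 26(3):422–433, 1979.

[18] K. Zhang and D. Shasha. Simple fast algorithms for the editing distance between trees and related problems. *SIAM J. Comput.*, 18(6):1245–1262, 1989.
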